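# Adapting to Gaps That Change Hands in Adversarial Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei and Luo (2018) showed that an adversarial bandit algorithm can have logarithmic regret whenever one arm's expected loss stays below all others by a gap $\Delta$. We ask what happens if the arm holding the gap may change. Tracking that arm is known to cost $\sqrt T$, and existing guarantees against the best fixed arm also fall back to $\sqrt T$ after a single change. We show that the regret against the best fixed arm remains polylogarithmic in $T$, and we determine how it grows with the changes.

Split the rounds into intervals in any way, and let $h_s$ be the usual gap-dependent complexity of interval $s$. One algorithm, knowing neither the intervals nor the gaps, guarantees with high probability 1) regret $\tilde O\big(\sqrt{\sum_s h_s^2}\big)$ against an oblivious adversary, and 2) regret $\tilde O(\sum_s h_s)$ against an adaptive adversary. Both bounds are optimal up to logarithmic factors. For $K\ge4$ arms, $S$ intervals and gap $\Delta$, the two minimax rates are $K\sqrt S/\Delta$ and $KS/\Delta$, until they reach $\sqrt{KT}$.

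The algorithm lends the rounds in which its main learner is undecided to short runs of fresh learners. Their negative regret pays for the main learner's indecision.

## 1 Introduction

In the adversarial multi-armed bandit problem (Auer et al., 2002), a learner picks one of $K$ arms in each of $T$ rounds and sees only the loss of that arm. Her regret compares her total loss with that of the best fixed arm. Its minimax order is $\sqrt{KT}$ (Audibert and Bubeck, 2009).

Much smaller regret is possible on easier data. Wei and Luo (2018) identified a particularly weak sufficient condition: in every round, the conditional expected loss of some fixed arm is at least $\Delta$ below that of every other arm. Their algorithm then has regret $O(K\ln T/\Delta)$. Later work obtained a separate gap for each arm and allowed violations of the condition (Zimmert and Seldin, 2021; Masoudian and Seldin, 2021).

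These results need the *same* arm to hold the gap nearly all the time. Is it enough that *some* arm holds it?

Consider four Bernoulli arms with means $(0.5,0.5,0.4,0.9)$ in the first half of the game and $(0.5,0.5,0.9,0.4)$ in the second. Every round has a clear best arm. However, the two best fixed arms are tied, and neither ever holds the gap. The total losses, variances, path-lengths and violations of the fixed-arm condition are all linear in $T$, so the corresponding adaptive bounds give $\sqrt T$.

Algorithms that track the current best arm do well on this example, but they cannot have polylogarithmic regret on stationary problems (Garivier and Moulines, 2011). To our knowledge, no algorithm was known to guarantee $o(\sqrt T)$ regret over all problems with a constant gap and at most one change.

We answer the question for an arbitrary division of time into intervals. Let $h_s$ be the sum of the inverse gaps in interval $s$, plus a term for violations (see Section 2). Table 1 summarizes the case of a common gap.

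- Against an oblivious adversary, the regret is $\tilde O\big(\sqrt{h_1^2+\dots+h_S^2}\big)$, where $\tilde O$ hides polylogarithmic factors. This is up to $\sqrt S$ times smaller than the bound obtained by restarting an optimal stochastic algorithm at the true change points. (Section 3.1)
- Against an adaptive adversary, the same algorithm has regret $\tilde O(h_1+\dots+h_S)$. (Section 3.2)
- Both bounds are tight up to logarithmic factors, including when the intervals have very different gaps. The first is tight even for piecewise i.i.d. losses with known change points. (Section 4)

The upper bounds hold with high probability, for the best division in hindsight. They never exceed $\tilde O(\sqrt{KT}+K)$.

The algorithm has two main ingredients.

- The regret of the main learner is at most about the square root of an observable *clock*, which advances only when that learner is undecided. We draw two arms from its distribution and treat the round as available if they differ. In such a round, the arm holding the gap beats the first draw in expectation, whichever arm holds it.
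- Available rounds are lent to *trials*, which are fresh learners with a limited budget, placed at random on the clock. All trials together risk about as much as the main learner's regret bound. A trial that falls inside an interval with a gap earns many times its budget.

**Related work.** Guarantees for both stochastic and adversarial losses go back to Bubeck and Slivkins (2012). Recent refinements such as Zhang (2026c) still concern a fixed optimal arm. Seldin and Slivkins (2014) and Pogodin and Lattimore (2019) treat sequences in which one arm's cumulative lead grows linearly, which fails in the example above. With full information, Luo and Schapire (2015) obtain a sum over intervals for piecewise gaps by tracking the best expert.

Path-length bounds (Wei and Luo, 2018; Bubeck et al., 2019; Zhang, 2026a) scale as $\sqrt S$ for noiseless piecewise constant losses, but constant noise makes them of order $\sqrt T$. Qian and Wei (2026) control static and dynamic regret together for deterministic losses. They also use negative regret and separate oblivious from adaptive adversaries, at rates polynomial in $T$.

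Several of our tools are borrowed. The subroutine is Tsallis-INF (Audibert and Bubeck, 2009; Zimmert and Seldin, 2021) with a confidence bonus in the style of Exp3.P (Auer et al., 2002). Shifting the estimator by the observed loss, and measuring indecision through $w_j(1-w_j)$, come from Wei and Luo (2018). Cancelling a variance term by a short-term gain appears in Bubeck et al. (2019), and improving on two independent draws in Bhaskara et al. (2023). Random restarts at many scales are used for dynamic regret by Auer et al. (2019), Chen et al. (2019), Wei and Luo (2021) and Zhang (2026b). We schedule them on the clock instead of in real time, which keeps their cost from growing as $\sqrt T$.

## 2 Problem Setup and Algorithm Overview

Let $K,T\ge2$. In round $t$ the adversary chooses a distribution on $[0,1]^K$ with mean $\mu_t$, and $\ell_t$ is drawn from it. Independently of this draw, the learner picks an arm $i_t$. She then observes $\ell_{t,i_t}$.

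An *oblivious* adversary may use earlier losses and its own randomness. An *adaptive* adversary may also use $i_1,\dots,i_{t-1}$. A fixed loss sequence is the case $\mu_t=\ell_t$. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\ell_{t,i_t}-\min_{i\in[K]}\sum_{t=1}^T\ell_{t,i}.$$

Given an interval $I\subseteq[T]$, an arm $a$, and numbers $\Delta_j\in(0,1]$ for $j\ne a$, put
$$H=\sum_{j\ne a}\frac1{\Delta_j},\qquad c_t=\max_{j\ne a}\big(\Delta_j-\mu_{t,j}+\mu_{t,a}\big)_+,\qquad C=\sum_{t\in I}c_t .$$
Thus $C$ measures how much the claim "$a$ leads each arm $j$ by $\Delta_j$" is violated on $I$. The *hardness* of $I$ is
$$h(I)=\min_{a,(\Delta_j)}\big(H+\sqrt{HC}\big).$$
Up to logarithms, this is the known guarantee of Tsallis-INF on $I$ alone.

We always have $K-1\le h(I)\le K+\sqrt{2K|I|}$. If one arm leads all others by $\Delta$ throughout $I$, then $h(I)\le K/\Delta$. Our bounds are stated in terms of
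$$\mathcal H_p=\min\Big(\sum_{s}h(I_s)^p\Big)^{1/p},\qquad p\in\{1,2\},$$
where the minimum is over all partitions of $[T]$ into any number of intervals.

**Notation.** Fix $\delta\in(0,1)$ and set $\iota=\ln(20KT^3/\delta)$ and $L=\lceil\log_2T\rceil\le\iota$. We write $e_i$ for a basis vector and $\mathcal P_d$ for the simplex on $d$ arms. For $w\in\mathcal P_d$ let
$$v(w)=\sum_jw_j(1-w_j),\qquad z(w)=\sum_j\sqrt{w_j(1-w_j)} .$$
Here $v(w)$ is the probability that two independent draws from $w$ differ. Expanding the square and using Cauchy–Schwarz gives
$$v(w)\le z(w)^2\le\min\{d-1,\ d\,v(w)\}.\tag{1}$$

### 2.1 Algorithm Overview

We use one subroutine in two roles.

> **Algorithm 1: Base, with $d$ arms**
>
> **Define:** $\lambda=3\iota$, $\beta_t=4\lambda+\sqrt t$, and $V_{0,j}=1$.
>
> For steps $t=1,2,\dots$:
> 1. Compute $w_t=\arg\min_{w\in\mathcal P_d}\big\langle w,\sum_{s<t}(\hat r_s-\gamma_s)\big\rangle-2\beta_t\sum_j\sqrt{w_j}$.
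> 2. Set $V_{t,j}=V_{t-1,j}+\frac{1-w_{t,j}}{w_{t,j}}$ and $\gamma_{t,j}=\lambda\big(\sqrt{V_{t,j}}-\sqrt{V_{t-1,j}}\big)$.
> 3. Draw $j_t\sim w_t$ and receive its loss $g_{t,j_t}\in[0,1]$.
> 4. Set $r_{t,j}=g_{t,j_t}\Big(\frac{\mathbf 1\{j_t=j\}}{w_{t,j}}-1\Big)$ and $\hat r_{t,j}=\min\{r_{t,j},\sqrt{V_{t,j}},T\}$.
>
> The **clock** after $n$ steps is $\sum_{t\le n}z(w_t)^2$.

One copy with $K$ arms, the *master*, runs throughout the game. Except in Lemma 1 and its proof, $w_t$ denotes the master's distribution and $Z_t$ its clock. We abbreviate $z_t=z(w_t)$ and $v_t=v(w_t)$.

Every other copy is a *trial*. A trial has an extra arm $0$, meaning "play the master's draw", which limits how much it can lose relative to the master.

> **Algorithm 2: Trial-INF**
>
> **Define:** the set of budgets $\mathcal B=\{2^kK:0\le k<L\}$.
>
> **Initialize:** for each $b\in\mathcal B$ and $n\in[T]$, independently draw $m$ uniformly from $\{n^2,\dots,(n+1)^2-1\}$. Trial $(b,n)$ is a fresh copy of Base with arms $\{0\}\cup[K]$. Its *cell* is $[mb^2,(m+1)b^2)$. Its *window* is the set of rounds $t$ with $Z_{t-1}$ in that cell.
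>
> For $t=1,\dots,T$:
> 1. Let the master draw $j_t\sim w_t$. Independently draw $j_t'\sim w_t$, a fair bit $\xi_t$, and a uniform $b_t\in\mathcal B$.
> 2. If $\xi_t=0$ and $j_t\ne j_t'$, the round is *offered to budget $b_t$*.
> 3. If the round is offered to $b$ and lies in the window of a trial $(b,n)$ whose own clock is at most $b^2$, call that trial. Play the arm it draws, reading $0$ as $j_t$, and give it the observed loss.
> 4. If no trial is called, play $i_t=j_t$.
> 5. Give the master the loss $\xi_t\ell_{t,j_t}$.

Windows with the same budget are disjoint, so step 3 is unambiguous. Step 5 is feasible because $i_t=j_t$ whenever $\xi_t=1$. It also makes the master's trajectory independent of the trials when the adversary is oblivious.

The cell of trial $(b,n)$ lies in the range where $nb\le\sqrt{Z}<(n+1)b$. In other words, one trial of budget $b$ is run each time $\sqrt{Z_t}$ grows by $b$.

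**Table 1.** Worst-case regret guarantees, up to logarithms, for noisy losses with $S\ge2$ intervals, each having an arm that leads by $\Delta$.

| Result | Adversary | Upper bound | Lower bound |
|---|---|---|---|
| Earlier work | either | $\sqrt{KT}$ | |
| Theorems 5 and 7 | oblivious | $\min\{K\sqrt S/\Delta,\sqrt{KT}\}$ | matching |
| Theorems 6 and 7 | adaptive | $\min\{KS/\Delta,\sqrt{KT}\}$ | matching |

**Computational efficiency.** Each round updates the master and at most one trial. An update requires a one-dimensional search for a normalizing constant. Cells can be drawn when needed, and at most $L$ trials are stored at once.

## 3 Regret Bounds for Trial-INF

We first give a bound valid for every adversary and then specialize it. The starting point is that the regret of Base is controlled by its clock.

**Lemma 1.** *Run Base with $d\in\{K,K+1\}$. Suppose that, given the past, the loss vector $g_t\in[0,1]^d$ has mean $\nu_t$ and is independent of $j_t$. There is an absolute constant $c_0\ge9$ such that, for $A=c_0\iota^2$, the following holds with probability at least $1-4KTe^{-\iota}$. For all $n\le T$ and all arms $i$,*
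$$\sum_{t\le n}\langle w_t-e_i,\nu_t\rangle\le A\Big(d+\sqrt{\textstyle\sum_{t\le n}z(w_t)^2}\Big).$$

Next, the clock can advance only if weight is placed on arms that do not hold the gap.

**Lemma 2.** *For any distribution $w$, any arm $a$ and any positive $(\Delta_j)_{j\ne a}$,*
$$z(w)^2\le4\Big(\sum_{j\ne a}\frac1{\Delta_j}\Big)\sum_{j\ne a}w_j(1-w_j)\Delta_j .$$

If $a$ is the same in every round, the last sum can be charged to the regret itself. This is the self-bounding argument of Wei and Luo (2018). It fails when $a$ changes, because the sum then measures regret against a moving benchmark. The trials turn this sum into an actual gain.

For $I=\{t_1,\dots,t_2\}$, let $J(I)=[Z_{t_1-1},Z_{t_2})$ be the range that the master's clock traverses during $I$. Put
$$\Lambda=3000AL^2=O(\iota^4).$$
Call a trial of budget $b$ *well placed* if its cell lies in $J(I)$ for some interval $I$ with $b\ge\Lambda h(I)$. This notion is used only in the analysis.

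Given that round $t$ is offered, $j_t$ has law $q_{t,j}=w_{t,j}(1-w_{t,j})/v_t$. The mean losses of a trial's arms are therefore
$$\nu_{t,0}=\langle q_t,\mu_t\rangle,\qquad \nu_{t,j}=\mu_{t,j}\quad(j\in[K]).$$
Let $y_t$ be the distribution of the trial called in round $t$. The *excess loss* of trial $(b,n)$ is
$$G_{b,n}=\sum_{t:\ (b,n)\text{ is called}}\langle y_t-e_0,\nu_t\rangle .$$

**Lemma 3.** *With probability at least $1-\delta/4$, every trial has $G_{b,n}\le3Ab$, and every well-placed trial has $G_{b,n}\le4Ab-42ALb$.*

Adding the contributions of the master and the trials gives the general bound.

**Theorem 4.** *Let $W$ be the sum of the budgets of all well-placed trials. Against any adversary, with probability at least $1-\delta/2$,*
$$\mathrm{Reg}_T\le2AK+7AL\big(\sqrt{Z_T}-6W\big).$$

It remains to show that the negative term cancels most of $\sqrt{Z_T}$.

### 3.1 Oblivious Adversaries

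Consider an interval of hardness $h$ and a budget $b\approx\Lambda h$. Apart from two end pieces, the clock range of the interval consists of whole cells of length $b^2$. Each cell is selected with probability at least $b/(3\sqrt{Z_T})$, and an oblivious adversary cannot react to the selection.

Each unit of clock outside the end pieces thus adds at least $1/(3\sqrt{Z_T})$ to the expectation of $W$. Only $O(b^2)$ units per interval go unpaid, which leads to a sum of squares.

**Theorem 5.** *Against an oblivious adversary, Trial-INF satisfies $\mathrm{Reg}_T=O(\iota^8\,\mathcal H_2)$ with probability at least $1-\delta$.*

For example, suppose there are $S$ intervals, each with inverse gaps summing to at most $H$, and the violations total $C$. Then the regret is $\tilde O(H\sqrt S+\sqrt{HC})$. On the class of problems from the introduction, with a constant gap and at most one change, it is $\tilde O(K)$.

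### 3.2 Adaptive Adversaries

An adaptive adversary may move the gap whenever it notices a trial. However, it must then do so each time $\sqrt{Z_t}$ grows by a few multiples of $b$. This leads to a plain sum.

**Theorem 6.** *Against an adaptive adversary, Trial-INF satisfies $\mathrm{Reg}_T=O(\iota^7\,\mathcal H_1)$ with probability at least $1-\delta$.*

Taking $\delta=1/T$ in either theorem gives $\mathbb E[\mathrm{Reg}_T]=\tilde O(\mathbb E[\mathcal H_p])$ for the corresponding $p$.

## 4 Lower Bounds

Neither norm can be improved.

**Theorem 7.** *Let $K\ge4$, $p\in\{1,2\}$ and $\epsilon_1,\dots,\epsilon_S\in(0,1/150]$. Suppose that*
$$R_p:=K\Big(\sum_s\epsilon_s^{-p}\Big)^{1/p}\le\sqrt{KT}.$$
*For every algorithm there is an adversary, oblivious if $p=2$ and adaptive if $p=1$, such that:*

1. *$[T]$ splits into possibly empty intervals $I_1,\dots,I_{S+1}$, where some arm leads all others by at least $\epsilon_s$ throughout $I_s$ for $s\le S$, and by $1$ throughout $I_{S+1}$;*
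2. *$\mathbb E[\mathrm{Reg}_T]=\Omega(R_p)$.*

These instances have $\mathcal H_p\le2R_p$. In the construction, half of the arms form a standard hard instance and contain the comparator. The gap moves among the other half. Each interval ends before searching for the current holder becomes profitable.

**Corollary 8.** *Let $K\ge4$, $S\ge2$, $\Delta\le1/150$ and $T\ge K/\Delta^2$. Consider problems with at most $S$ intervals, each having an arm that leads by $\Delta$. The minimax expected regret is*
$$\tilde\Theta\big(\min\{K\sqrt S/\Delta,\sqrt{KT}\}\big)\quad\text{and}\quad\tilde\Theta\big(\min\{KS/\Delta,\sqrt{KT}\}\big)$$
*against oblivious and adaptive adversaries, respectively.*

## 5 Conclusions and Discussions

Polylogarithmic regret does not require one arm to hold the gap throughout. When the gap changes hands, the complexities of the intervals combine in the $\ell_2$ norm against an oblivious adversary and in the $\ell_1$ norm against an adaptive one.

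We have not optimized the logarithmic factors, and on a single interval Tsallis-INF has a sharper pseudo-regret bound. Three questions remain: 1) the exact dependence on $\ln T$; 2) the rates for $K\in\{2,3\}$, which our lower bound does not cover; 3) whether the same bounds can be combined with small-loss guarantees or extended to semi-bandits.

## Appendix A. Concentration Inequalities

We use the following standard forms of Freedman's (1975) inequality. Here $\mathbb E_t$ denotes expectation given the past before step $t$.

**Lemma 9.** *Let $(Y_t)_{t\le T}$ be adapted. Each inequality below holds simultaneously for all $n\le T$, with sums over $t\le n$.*

*(a) If $Y_t\in[0,c]$, then each of*
$$\sum Y_t\le2\sum\mathbb E_tY_t+c\iota,\qquad \sum Y_t\ge\tfrac12\sum\mathbb E_tY_t-2c\iota$$
*holds with probability at least $1-e^{-\iota}$.*

*(b) Let $V_t\ge1$ be predictable and nondecreasing. Suppose $\sum_{s\le t}\mathbb E_sY_s^2\le V_t$ and $-1\le Y_t\le\min\{\sqrt{V_t},T\}$. Then with probability at least $1-2Te^{-\iota}$,*
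$$\sum(Y_t-\mathbb E_tY_t)\le3\iota\sqrt{V_n}.$$

**Proof.** Fix $\theta>0$ with $\theta Y_t\le1$ for all $t$. Since $e^x\le1+x+x^2$ for $x\le1$, the process
$$\exp\Big(\theta\sum(Y_t-\mathbb E_tY_t)-\theta^2\sum\mathbb E_tY_t^2\Big)$$
is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\iota}$, for all $n$,
$$\sum(Y_t-\mathbb E_tY_t)\le\theta\sum\mathbb E_tY_t^2+\iota/\theta.\tag{2}$$

For (a), apply (2) to $Y_t$ with $\theta=1/c$, and to $-Y_t$ with $\theta=1/(2c)$.

For (b), apply (2) to $Y_t\mathbf 1\{V_t\le4^m\}$ with $\theta=2^{-m}$, for the at most $2T$ values $m=0,\dots,\lceil2\log_2T\rceil$. If $\sqrt{V_n}\le T^2$, the least $m$ with $2^m\ge\sqrt{V_n}$ gives the bound $(1+2\iota)\sqrt{V_n}$. Otherwise the sum is at most $T(T+1)\le2\sqrt{V_n}$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Write $x_t=\hat r_t-\gamma_t$, $z_t=z(w_t)$ and $Z_n=\sum_{t\le n}z_t^2$. Sums over $t$ run up to $n$.

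*Step 1: passing to the estimators.* We have
$$\langle w_t,r_t\rangle=0,\qquad \mathbb E_tr_{t,j}=\nu_{t,j}-\langle w_t,\nu_t\rangle,\qquad \mathbb E_tr_{t,j}^2\le\frac{1-w_{t,j}}{w_{t,j}} .$$
Also $-1\le\hat r_{t,j}\le r_{t,j}$ and $|\hat r_{t,j}|\le|r_{t,j}|$. Applying Lemma 9(b) to $\hat r_{t,i}$ for each arm $i$ gives
$$\sum_t\langle w_t-e_i,\nu_t\rangle\le-\sum_t\mathbb E_t\hat r_{t,i}\le-\sum_t\hat r_{t,i}+\lambda\sqrt{V_{n,i}}=\lambda-\sum_tx_{t,i}.\tag{3}$$

*Step 2: the regularized leader.* Let $\phi(w)=2(\sum_j\sqrt{w_j}-1)$. Then $\phi(e_i)=0$ and $0\le\phi(w)\le2z(w)$. Define
$$F_t(w)=\Big\langle w,\sum_{s<t}x_s\Big\rangle-\beta_t\phi(w),\qquad M_t=\min_{w\in\mathcal P_d}\big(F_t(w)+\langle w,x_t\rangle\big),$$
with $M_0=\beta_0=0$. Then
$$M_n\le\sum_tx_{t,i},\qquad F_t(w_t)\ge M_{t-1}-(\beta_t-\beta_{t-1})\phi(w_t).$$

Put $X_{t,j}=\beta_t/\sqrt{w_{t,j}}$. Since $w_t$ is an interior minimizer of $F_t$, every $w\in\mathcal P_d$ satisfies
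$$F_t(w)=F_t(w_t)+\sum_jX_{t,j}\big(\sqrt{w_j}-\sqrt{w_{t,j}}\big)^2 .$$
From $\gamma_{t,j}\le\lambda/\sqrt{w_{t,j}}$ we get $X_{t,j}\ge4\max\{1,\gamma_{t,j}\}$, and so $x_{t,j}\ge-X_{t,j}/2$. Minimizing over each $\sqrt{w_j}$ without constraints yields
$$M_t\ge F_t(w_t)+\langle w_t,x_t\rangle-\sum_jw_{t,j}f_{t,j}(x_{t,j}),\qquad f_{t,j}(x)=\frac{x^2}{X_{t,j}+x}.$$

On $x\ge-X_{t,j}/2$, the function $f_{t,j}$ is convex and at most $\min\{|x|,2x^2/X_{t,j}\}$. Hence
$$f_{t,j}(x_{t,j})\le\tfrac12f_{t,j}(2\hat r_{t,j})+\tfrac12f_{t,j}(-2\gamma_{t,j})\le\min\Big\{|r_{t,j}|,\frac{4r_{t,j}^2}{X_{t,j}}\Big\}+\gamma_{t,j}.$$
Define
$$Y_t=\langle w_t,r_t-\hat r_t\rangle+\sum_jw_{t,j}\min\Big\{|r_{t,j}|,\frac{4r_{t,j}^2}{X_{t,j}}\Big\},\qquad B_t=\sum_j\frac{1-w_{t,j}}{\sqrt{V_{t,j}}}.$$
We have $\langle w_t,\gamma_t\rangle\le\lambda B_t$. Telescoping $M_t$ therefore gives
$$-\sum_tx_{t,i}\le8\lambda z_1+2\sum_t\frac{z_t}{\sqrt t}+\sum_tY_t+2\lambda\sum_tB_t.\tag{4}$$

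Since $\sum_jw_{t,j}|r_{t,j}|\le2$ and $\sum_jw_{t,j}(r_{t,j})_+\le1$, we have $Y_t\in[0,3]$. The inequality $(r-c)_+\le r^2/(4c)$ gives
$$\mathbb E_tY_t\le\frac{B_t}4+\frac d{4T}+\frac{4z_t}{\sqrt t}.$$
Combine (3), (4) and Lemma 9(a), and use $z_1\le d$ and $\sum_tz_t/\sqrt t\le\sqrt{Z_n\ln(eT)}$. This gives
$$\sum_t\langle w_t-e_i,\nu_t\rangle\le O(\iota)\Big(d+\sqrt{Z_n}+\sum_tB_t\Big).\tag{5}$$
The total failure probability is at most $(2dT+1)e^{-\iota}\le4KTe^{-\iota}$.

*Step 3: the cost of the bonus.* Let
$$N_{t,j}=1+\sum_{s\le t}(1-w_{s,j}),\qquad U_{t,j}=1+\sum_{s\le t}(1-w_{s,j})\sqrt{w_{s,j}} .$$
Hölder's inequality gives $N_{t,j}\le V_{t,j}^{1/3}U_{t,j}^{2/3}$, that is, $V_{t,j}^{-1/2}\le U_{t,j}N_{t,j}^{-3/2}$. Comparison with an integral gives
$$\sum_{t\ge1}\frac{1-w_{t,j}}{N_{t,j}^{3/2}}\le2,\qquad \sum_{t\ge s}\frac{1-w_{t,j}}{N_{t,j}^{3/2}}\le\frac3{\sqrt{N_{s,j}}}.$$
Expand $U_{t,j}$, exchange the order of summation, and apply Cauchy–Schwarz:
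$$\sum_tB_t\le2d+3\sum_t\sum_j\frac{(1-w_{t,j})\sqrt{w_{t,j}}}{\sqrt{N_{t,j}}}\le2d+3\sqrt{Z_n\sum_t\max_j\frac{1-w_{t,j}}{N_{t,j}}}.$$

Call arm $j$ heavy if $N_{t,j}<t/2$ for some $t\le n$. This implies $\sum_{s\le t}w_{s,j}>t/2$. At most three arms can satisfy that inequality for some $t$ in a given range $[2^m,2^{m+1})$, so there are $O(\ln T)$ heavy arms.

Each heavy arm contributes at most $\sum_t(1-w_{t,j})/N_{t,j}\le\ln(T+1)$ to the sum under the square root. For every other arm the ratio is at most $2/t$. The sum is therefore $O(\ln^2T)$, and $\sum_tB_t\le2d+O(\iota)\sqrt{Z_n}$. Substituting in (5) proves the lemma. ∎

**Proof of Lemma 2.** Let $u_j=w_j(1-w_j)$. Since $w_a\le1-w_j$ for $j\ne a$,
$$u_a=\sum_{j\ne a}w_aw_j\le\sum_{j\ne a}u_j.$$
Thus $z(w)\le2\sum_{j\ne a}\sqrt{u_j}$, and Cauchy–Schwarz finishes the proof. ∎

## Appendix C. Proofs of Lemma 3 and Theorem 4

Throughout this appendix we condition on the cells. Whether a round belongs to a given window is then determined before that round.

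**Proof of Lemma 3.** Apply Lemma 1 to each trial, with its steps indexed by its calls. The past of a step includes all earlier rounds, the adversary's current distribution, and the fact that the call is made. After the last call, pad the trial with zero losses.

The clock of a trial never exceeds $b^2+K$, and $K+1+\sqrt{b^2+K}\le3b$. So for every arm $i\in\{0\}\cup[K]$,
$$\sum_{\text{calls}}\langle y_t-e_i,\nu_t\rangle\le3Ab.\tag{6}$$
The case $i=0$ is the first claim.

Let $O_t$ indicate that round $t$ is offered to $b$, so that $\mathbb E_tO_t=v_t/(2L)$. By (1), $z_t^2/v_t\le K$. Lemma 9(a) then gives
$$\sum_{t\in\text{window}}O_t\frac{z_t^2}{v_t}\ge\frac1{4L}\sum_{t\in\text{window}}z_t^2-2K\iota.\tag{7}$$
Inequalities (6) and (7) hold for all trials, except with probability at most $LT(4KT+1)e^{-\iota}\le\delta/4$. The rest of the argument is deterministic.

Suppose the trial is well placed, with interval $I$. Let $a,(\Delta_j),H,C$ attain $h(I)$. Then
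$$K/2\le H\le b/\Lambda,\qquad HC\le b^2/\Lambda^2.\tag{8}$$
The master's clock is strictly increasing, so the window is contained in $I$. The clock crosses the whole cell in increments smaller than $K$, so
$$\sum_{t\in\text{window}}z_t^2\ge b^2-K\ge b^2/2.\tag{9}$$
For $t\in I$, Lemma 2 and (1) give
$$\nu_{t,0}-\nu_{t,a}\ge\sum_{j\ne a}q_{t,j}\Delta_j-c_t\ge\frac{z_t^2}{4Hv_t}-c_t\ge\frac1{4H}-c_t.\tag{10}$$

We next check that the trial is never stopped by its own clock. Assign arm $0$ the gap $\Delta_0=1/(4H)$. Every arm $j\ne a$ of the trial then satisfies $\nu_{t,j}-\nu_{t,a}\ge\Delta_j-c_t$, and the inverse gaps sum to $5H$. By Lemma 2, (6) and (8), the final value of the trial's clock is
$$\sum_{\text{calls}}z(y_t)^2\le20H\sum_{\text{calls}}\big(\langle y_t-e_a,\nu_t\rangle+c_t\big)\le20H(3Ab+C)\le b^2 .$$

The trial is therefore called in every round of its window with $O_t=1$. Using (6) with $i=a$, then (10), (7) and (9),
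$$G_{b,n}\le3Ab-\sum_{\text{calls}}(\nu_{t,0}-\nu_{t,a})\le3Ab+C-\frac1{4H}\Big(\frac{b^2}{8L}-2K\iota\Big).$$
By (8), $K\iota/(2H)\le\iota\le Ab$ and $C\le b^2/(64LH)$. Hence
$$G_{b,n}\le4Ab-\frac{b^2}{64LH}\le4Ab-\frac{\Lambda b}{64L}\le4Ab-42ALb.\qquad∎$$

**Proof of Theorem 4.** Let $D_t=\langle y_t-e_0,\nu_t\rangle$ if a trial is called in round $t$, and $D_t=0$ otherwise. Put
$$Y_t=\ell_{t,j_t}-\langle w_t,\ell_t\rangle,\qquad Y_t'=\tfrac12(\ell_{t,i_t}-\ell_{t,j_t}-D_t).$$
For every arm $i$,
$$\sum_t(\ell_{t,i_t}-\ell_{t,i})=\sum_t\langle w_t-e_i,\ell_t\rangle+\sum_t(Y_t+2Y_t')+\sum_{b,n}G_{b,n}.$$

For the first sum, apply Lemma 1 to the master, counting $\ell_t$ as part of the past. Its loss vector $\xi_t\ell_t$ has mean $\ell_t/2$, so the sum is at most $2A(K+\sqrt{Z_T})$.

For the second sum, $Y_t$ and $Y_t'$ lie in $[-1,1]$ and have conditional mean zero. We have
$$\mathbb E_tY_t^2=\tfrac12\mathbb E_t(\ell_{t,j_t}-\ell_{t,j_t'})^2\le v_t.$$
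Also $\mathbb E_t(Y_t')^2\le v_t$, because $Y_t'=0$ when $j_t=j_t'$. Since $v_t\le z_t^2$ and $Z_t\ge Z_1=K-1\ge1$, Lemma 9(b) applies with $V_t=Z_t$. It bounds the second sum by $9\iota\sqrt{Z_T}\le A\sqrt{Z_T}$.

For the third sum, a trial with a nonempty window has $nb\le\sqrt{Z_T}$. The budgets of all such trials thus total at most $L\sqrt{Z_T}$. By Lemma 3, the sum is at most $4AL\sqrt{Z_T}-42ALW$.

Adding the three bounds proves the inequality. The failure probability is at most $\delta/4+(4KT+4T)e^{-\iota}\le\delta/2$. ∎

## Appendix D. Proofs of Theorems 5 and 6

Take a partition $I_1,\dots,I_S$ attaining $\mathcal H_p$, chosen as a function of $(\mu_t)$. Write $h_s=h(I_s)$, $J_s=J(I_s)$ and $Z=Z_T$. The ranges $J_s$ partition $[0,Z)$.

Since $\Lambda h_s\ge K$, there is a number $b_s\in[\Lambda h_s,2\Lambda h_s)$ of the form $2^kK$ with $k\ge0$. We use two elementary facts.

- An interval $[x,y)\subseteq[0,\infty)$ contains at least $y-x-2$ intervals $[m,m+1)$ with integer $m\ge1$.
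- If $n\ge1$ and $nb_s\le\sqrt Z$, then trial $(b_s,n)$ exists, because $Z\le KT$.

The term $2AK$ in Theorem 4 is at most $4A\mathcal H_p$. Since $AL=O(\iota^3)$ and $\Lambda=O(\iota^4)$, it suffices to bound $\sqrt Z-6W$ by $O(\iota\Lambda\mathcal H_2)$ and $O(\Lambda\mathcal H_1)$, respectively.

**Proof of Theorem 5.** Condition on all $\mu_t,\ell_t,j_t,\xi_t$. These determine the master's clock and the partition. They are independent of the cells, because the adversary is oblivious and the master's feedback does not depend on the trials.

The range $J_s$ contains at least $|J_s|/b_s^2-2$ intervals $[mb_s^2,(m+1)b_s^2)$ with $m\ge1$. For such an interval let $n=\lfloor\sqrt m\rfloor\le\sqrt Z/b_s$. It is the cell of trial $(b_s,n)$ with probability
$$\frac1{2n+1}\ge\frac{b_s}{3\sqrt Z},$$
and in that case the trial is well placed.

Let $W'\le W$ be the total budget of the trials selected in this way. Then
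$$\mathbb E[W']\ge\sum_s\frac{|J_s|-2b_s^2}{3\sqrt Z}\ge\frac{Z-8\Lambda^2\mathcal H_2^2}{3\sqrt Z}.$$
Moreover, $W'$ is a sum of independent variables, one for each trial, with values in $[0,2\Lambda\mathcal H_2]$. By Lemma 9(a), with probability at least $1-\delta/2$,
$$\sqrt Z-6W\le\frac{8\Lambda^2\mathcal H_2^2}{\sqrt Z}+24\iota\Lambda\mathcal H_2 .$$
The left side is also at most $\sqrt Z$. Considering separately the cases $\sqrt Z\le3\Lambda\mathcal H_2$ and $\sqrt Z>3\Lambda\mathcal H_2$, we obtain $\sqrt Z-6W\le27\iota\Lambda\mathcal H_2$. ∎

**Proof of Theorem 6.** Write $J_s=[\rho_{s-1}^2,\rho_s^2)$, with $\rho_0=0$ and $\rho_S=\sqrt Z$. At least $(\rho_s-\rho_{s-1})/b_s-2$ integers $n\ge1$ satisfy
$$[nb_s,(n+1)b_s)\subseteq[\rho_{s-1},\rho_s).$$
For each such $n$, trial $(b_s,n)$ is well placed whichever cell it drew. Therefore, on every realization,
$$W\ge\sum_s(\rho_s-\rho_{s-1}-2b_s)\ge\sqrt Z-4\Lambda\mathcal H_1 .$$
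Since $W\ge0$, this gives $\sqrt Z-6W\le4\Lambda\mathcal H_1$. ∎

## Appendix E. Proofs of Theorem 7 and Corollary 8

An additive error in each interval would accumulate linearly in $S$ and overwhelm a $\sqrt S$ lower bound. We therefore use the multiplicative change of measure given by the Hellinger distance.

**Lemma 10.** *A group of $k\ge2$ arms has independent Bernoulli losses of mean $\alpha$, except for one uniformly random arm of mean $\alpha'$, where $\alpha,\alpha'\in[1/4,3/4]$. A procedure learns about that arm only by pulling arms of the group. It makes at most $n$ such pulls, where*
$$\tfrac{16}3\,n(\alpha-\alpha')^2\le k/100.$$
*Let $N^+$ count the pulls of the exceptional arm and $N^-$ those of the other arms in the group. Then $\mathbb E[N^+]\le2\mathbb E[N^-]$.*

**Proof.** Let $Q$ be the joint law of the exceptional arm and the history. Let $P$ be the same law with $\alpha'$ replaced by $\alpha$, and put $M=\mathbb E_P[N^++N^-]$. Under $P$ the exceptional arm is independent of the history, so
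$$\mathbb E_P[N^+]=M/k\le M/2\le\mathbb E_P[N^-].$$
The chain rule gives
$$\mathrm{KL}(P\|Q)\le\frac{16}3(\alpha-\alpha')^2\frac Mk\le\frac M{100n}.$$
For any random variable $N\in[0,n]$, the triangle inequality in $L^2$ gives
$$\Big|\sqrt{\mathbb E_QN}-\sqrt{\mathbb E_PN}\Big|^2\le n\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2\le n\,\mathrm{KL}(P\|Q)\le\frac M{100}.$$
Hence $\mathbb E_Q[N^+]\le(2^{-1/2}+0.1)^2M$ and $\mathbb E_Q[N^-]\ge(2^{-1/2}-0.1)^2M$. The ratio of these two constants is less than $2$. ∎

**Proof of Theorem 7.** Call $k=\lfloor K/2\rfloor$ of the arms *decoys* and the rest *contenders*. Set
$$n_s=\Big\lfloor\frac{k}{43200\,\epsilon_s^2}\Big\rfloor\ge\frac k{86400\,\epsilon_s^2},\qquad T_0=\Big\lceil\Big(\sum_sn_s^{p/2}\Big)^{2/p}\Big\rceil,\qquad \epsilon_0=\frac1{300}\sqrt{\frac k{T_0}}.$$
The hypothesis $R_p\le\sqrt{KT}$ gives $T_0\le T$. Since $T_0\ge n_s$, we have $\epsilon_0\le\epsilon_s$ for every $s$.

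Draw a contender $i^\circ$ and decoys $a_1,\dots,a_S$ uniformly and independently. During $I_s$ the losses are independent Bernoulli variables with the following means.

| $a_s$ | $i^\circ$ | other contenders | other decoys |
|---|---|---|---|
| $\frac12-2\epsilon_s$ | $\frac12-\epsilon_0$ | $\frac12$ | $\frac12+7\epsilon_s$ |

The interval lengths depend on $p$.

- If $p=2$, interval $I_s$ lasts $n_s$ rounds. This adversary is oblivious.
- If $p=1$, interval $I_s$ lasts until the learner has pulled decoys $n_s$ times in it. If round $T_0$ is reached first, the current interval ends there and the remaining intervals up to $I_S$ are empty.

Let $\tau\le T_0$ be the total length of $I_1,\dots,I_S$. After round $\tau$, arm $i^\circ$ has loss $0$ and all other arms have loss $1$. The first claim of the theorem holds by construction.

Let $N_s^+$ and $N_s^-$ count the pulls during $I_s$ of $a_s$ and of the other decoys, and let $N_s=N_s^++N_s^-\le n_s$. Comparing the learner with $i^\circ$ gives
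$$\mathbb E[\mathrm{Reg}_T]\ge\epsilon_0\,\mathbb E\big|\{t\le\tau:i_t\ne i^\circ\}\big|+\sum_s\epsilon_s\,\mathbb E[7N_s^--2N_s^+].$$

Apply Lemma 10 to the decoys during $I_s$. Its condition reads $432\,n_s\epsilon_s^2\le k/100$, which holds. It gives $\mathbb E[7N_s^--2N_s^+]\ge\mathbb E[N_s]$.

Apply Lemma 10 also to the contenders up to round $\tau$, with $n=T_0$. It shows that the expected number of pulls of $i^\circ$ up to $\tau$ is at most $\frac23\mathbb E[\tau]$. Therefore
$$\mathbb E[\mathrm{Reg}_T]\ge\mathbb E\Big[\frac{\epsilon_0\tau}3+\sum_s\epsilon_sN_s\Big].$$

If $p=2$, then $\tau=T_0$, and $\epsilon_0T_0=\sqrt{kT_0}/300=\Omega(R_2)$.

If $p=1$, then on every realization either $\tau=T_0$ or $N_s=n_s$ for all $s$. The quantity in brackets is thus at least $\min\{\epsilon_0T_0/3,\sum_s\epsilon_sn_s\}=\Omega(R_1)$. ∎

**Proof of Corollary 8.** The given partition shows $\mathcal H_p\le KS^{1/p}/\Delta$. The partition with one interval shows $\mathcal H_p=O(\sqrt{KT})$, since $T\ge K$. Theorems 5 and 6 with $\delta=1/T$ give the upper bounds.

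For the lower bounds, let $S'$ be the largest integer in $[1,S-1]$ with $K(S')^{1/p}/\Delta\le\sqrt{KT}$. It exists because $T\ge K/\Delta^2$. Apply Theorem 7 with $S'$ gaps, all equal to $\Delta$. ∎
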